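# High-Dimensional Factor Models with Diverging Noise Eigenvalues: A Short Proof of the Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the main convergence theorem of Gao and Tsay (2022, Theorem 2), which concerns a factor model with serially dependent factors and spiked white noise. The proof rests on one matrix identity, one variance calculation, and the angle between the factor space and the leading noise directions. It does not separate correlation regimes and invokes no eigenvector perturbation theorem. It also gives more: (a) the basic rate for the loading space needs no restriction on the factor–noise correlation, and (b) once the loading space is estimated consistently, the projected principal component analysis (PCA) converges at a rate free of the factor strength. The original statement omits two signal conditions and identifies two subspaces that differ. We make the necessary corrections and show by counterexamples that the statement is false without them. The faster rates in their Theorem 3 fail under the stated mixing condition, and we prove them for serially independent noise under a slightly stronger growth condition.

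**Keywords:** Diverging eigenvalues, Factor model, High dimension, Projected principal component analysis, Singular subspace.

## 1 Introduction

Large panels of time series are often summarized by a few latent factors. One line of work estimates the factors from the contemporaneous covariance matrix; see Bai and Ng (2002), and Bai and Ng (2020) for simplified proofs. Another assumes that the noise is white and uses lagged auto-covariances; see Lam, Yao and Bathia (2011) and Lam and Yao (2012). Gao and Tsay (2022), hereafter GT, extend the second approach to noise with a few diverging eigenvalues. They first estimate the factor loading space and then locate the large noise directions by a projected PCA. Their Theorem 2, the main result for diverging dimension, gives the rates of both steps. Related later work includes Gao and Tsay (2024) and Wouters and Diks (2026).

There are two established ways to prove such rates. Lam et al. (2011) apply an invariant subspace theorem to a sum of squared auto-covariance matrices. This requires bounds for the squared matrix, its estimation error and its eigenvalue gap, and the bounds depend on the factor–noise correlation. The rates in GT have the form produced by this method. (Their proofs are in an online supplement, which we have not consulted.) Chen, Yang and Zhang (2022) and Han et al. (2024), working with tensor time series, stack the lagged cross-products and use singular subspace bounds such as that of Wedin (1972).

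The second method is the closest to ours, and we take the stacking from it. Our Lemma 1 is a one-sided variant of the arguments of Davis and Kahan (1970) and Wedin (1972); see Cai and Zhang (2018) for other one-sided bounds. We claim no novelty for that type of inequality or for the variance calculation in Lemma 2.

The contributions of this paper are as follows. First, we observe that one angle condition, already assumed by GT, supplies the spectral gaps of both steps. This replaces their three regimes by a single formula. Second, Lemma 1 covers both steps and shows that the factor strength cancels from the second. Apart from Weyl's inequality and elementary linear algebra, the main proof uses only Davydov's covariance inequality. Third, we identify the parts of the original statement that are false when read literally, and we prove them in corrected form. The other parts are proved as stated.

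Section 2 describes the model and the estimators, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The $j$-th largest singular value is $\sigma_j(\cdot)$, taken to be zero beyond the rank. The column space is $\mathcal M(\cdot)$, and a prime denotes the transpose. Positive constants $c$ and $C$ do not depend on $n$ or $p$ and may change between occurrences.

## 2 The Model and Methodology

### 2.1 Setting

We observe $y_1,\dots,y_n\in R^p$ from
$$y_t=Lz_t=L_1f_t+L_2\varepsilon_t,\qquad z_t=(f_t',\varepsilon_t')', \tag{2.1}$$
where $L=[L_1,L_2]$ is nonsingular, $f_t\in R^r$ and $\varepsilon_t\in R^{p-r}$. The process $z_t$ is weakly stationary with mean zero and identity covariance. The noise $\varepsilon_t$ is white, and $\mathrm{Cov}(f_t,\varepsilon_{t+j})=0$ for $j\ge0$. Put
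$$\Sigma_y(k)=\mathrm{Cov}(y_t,y_{t-k}),\quad \Sigma_f(k)=\mathrm{Cov}(f_t,f_{t-k}),\quad \Sigma_{f\varepsilon}(k)=\mathrm{Cov}(f_t,\varepsilon_{t-k}).$$
Then
$$\Sigma_y:=\Sigma_y(0)=L_1L_1'+L_2L_2',\qquad \Sigma_y(k)=L_1\mathrm{Cov}(f_t,y_{t-k})\quad(k\ge1). \tag{2.2}$$
Since $f_t$ and $\varepsilon_t$ are standardized, the Cauchy–Schwarz inequality gives
$$\|\Sigma_{f\varepsilon}(k)\|\le1. \tag{2.3}$$

Let $A_1$ and $B_1$ be orthonormal bases of $\mathcal M(L_1)$ and its orthogonal complement. Separating the $K$ leading singular values of $L_2$, write
$$L_2=A_{21}D_{21}V_{21}'+R,\qquad L_2L_2'=A_{21}D_{21}^2A_{21}'+RR', \tag{2.4}$$
where $A_{21}$ and $V_{21}$ have $K$ orthonormal columns. The positive integers $r$, $K$ and the maximal lag $k_0$ are known and fixed.

### 2.2 Estimation Methodology

Let $\widehat\Sigma_y(k)=(n-k)^{-1}\sum_{t=k+1}^ny_ty_{t-k}'$ and $\widehat\Sigma_y=\widehat\Sigma_y(0)$. Centering and the choice of divisor are immaterial, as shown after Lemma 2. Define
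$$\widehat M=\sum_{k=1}^{k_0}\widehat\Sigma_y(k)\widehat\Sigma_y(k)',\qquad \widehat S=\widehat\Sigma_y\widehat B_1\widehat B_1'\widehat\Sigma_y,\qquad S=\Sigma_yB_1B_1'\Sigma_y.$$
Here $\widehat A_1$ contains the $r$ leading orthonormal eigenvectors of $\widehat M$, and $\widehat B_1$ contains the rest. The matrices $\widehat B_2^*$ and $B_2^*$ contain orthonormal eigenvectors for the $p-K$ smallest eigenvalues of $\widehat S$ and $S$, respectively. GT also describe $B_2^*$ as the orthogonal complement of $A_{21}$; Remark 3 covers that description.

For $p\times m$ matrices $H_1,H_2$ with orthonormal columns, let
$$D(H_1,H_2)=\{1-m^{-1}\mathrm{tr}(H_1H_1'H_2H_2')\}^{1/2},\qquad \rho(H_1,H_2)=\|H_1H_1'-H_2H_2'\|.$$
The distance $\rho$ is the sine of the largest principal angle and is unchanged on passing to orthogonal complements. If $H_{1\perp}$ is an orthonormal complement of $H_1$, then $\rho=\|H_{1\perp}'H_2\|$ and $mD^2=\|H_{1\perp}'H_2\|_F^2$. Hence
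$$\rho^2\le mD^2\le\min(m,p-m)\,\rho^2. \tag{2.5}$$
We abbreviate $\rho_1=\rho(\widehat A_1,A_1)=\rho(\widehat B_1,B_1)$ and $\rho_2=\rho(\widehat B_2^*,B_2^*)$.

## 3 Theoretical Properties

### 3.1 Assumptions and the Original Statement

Throughout, $n,p\to\infty$. Fix $\delta_1,\delta_2\in[0,1)$ and set
$$a=p^{(1-\delta_1)/2},\qquad b=p^{(1-\delta_2)/2}.$$

**Assumption 1.** The strong mixing coefficients of $\{z_t\}$ satisfy $\sum_{k\ge1}\alpha_p(k)^{1-2/\gamma}\le C$ for some $\gamma>2$.

**Assumption 2.** $E|h'z_t|^{2\gamma}\le C$ for every unit vector $h$.

**Assumption 3.** The singular values of $L_1$ lie in $[ca,Ca]$, those of $D_{21}$ lie in $[cb,Cb]$, and $\|R\|\le C$.

**Assumption 4.** $\|A_{21}'A_1\|\le1-c$.

These follow from the assumptions of GT, with their bounds understood to be uniform in $p$. Assumption 1 is their Assumption 1, and Assumption 2 follows from their Assumptions 2 and 6(i). Assumption 3 follows from their Assumptions 4 and 5: for a unit vector $h$, some $|h_j|\ge r^{-1/2}$, and $\|L_1h\|$ is at least $|h_j|$ times the distance of column $j$ from the span of the other columns. Their Assumption 6(ii) bounds $\sigma_r(A_{21\perp}'A_1)$ away from zero, which is Assumption 4. We do not need distinct eigenvalues.

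Let $\kappa_{\min}$ and $\kappa_{\max}$ be the smallest and largest of the $r$ singular values of $\Sigma_{f\varepsilon}(k)$ over $1\le k\le k_0$. Theorem 2 of GT supposes that $p^{\delta_1}n^{-1/2}\to0$ or $\kappa_{\max}^{-1}p^{(\delta_1+\delta_2)/2}n^{-1/2}\to0$. It asserts that $D(\widehat A_1,A_1)$ and $D(\widehat B_1,B_1)$ are

- **(a)** $O_p(p^{\delta_1}n^{-1/2})$ if $\kappa_{\max}b/a\to0$;
- **(b)** $O_p\big(\kappa_{\min}^{-2}\{p^{\delta_2}+\kappa_{\max}p^{(\delta_1+\delta_2)/2}\}n^{-1/2}\big)$ if $r\le K$ and $\kappa_{\min}b/a\to\infty$;
- **(c)** $O_p\big(\kappa_{\min}^{-2}\{p+\kappa_{\max}p^{1+(\delta_1-\delta_2)/2}\}n^{-1/2}\big)$ if $r>K$ and $\kappa_{\min}/a\to\infty$;

and that

- **(d)** $D(\widehat B_2^*,B_2^*)=O_p\{(p^{2\delta_2-\delta_1}+p^{\delta_2})n^{-1/2}+(1+p^{2\delta_2-2\delta_1})D(\widehat B_1,B_1)\}$.

### 3.2 Rates Under Moment Conditions

The lagged signal has two sources: the past factors and the past values of the large noise components. We measure them by
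$$\phi=\sigma_r\big([\Sigma_f(1),\dots,\Sigma_f(k_0)]\big),\qquad \kappa_*=\sigma_r\big([\Sigma_{f\varepsilon}(1)V_{21},\dots,\Sigma_{f\varepsilon}(k_0)V_{21}]\big),$$
and put $\psi=\phi a+\kappa_*b$. Either term may vanish.

**Theorem 1.** *Suppose Assumptions 1–4 hold.*

*(i) If $\psi\to\infty$, then $\rho_1$, $D(\widehat A_1,A_1)$ and $D(\widehat B_1,B_1)$ are $O_p(\eta)$, where*
$$\eta=\frac{p\,n^{-1/2}}{a\psi}=\frac{n^{-1/2}}{\phi\,p^{-\delta_1}+\kappa_*\,p^{-(\delta_1+\delta_2)/2}}.$$

*(ii) Without further conditions,*
$$\rho_2=O_p\{p^{\delta_2}n^{-1/2}+(1+p^{\delta_2-\delta_1})\rho_1\}.$$
*The same bound holds with $D(\widehat B_2^*,B_2^*)$ and $D(\widehat B_1,B_1)$ in place of $\rho_2$ and $\rho_1$.*

*(iii) If $\psi\ge ca$ and $\eta\to0$, then $\rho_2$ and $D(\widehat B_2^*,B_2^*)$ are $O_p(p^{\delta_2}n^{-1/2})$.*

**Corollary 1.** *Under Assumptions 1–4, assertion (a) holds if $\phi\ge c$, assertion (b) holds if $\kappa_*\ge c\kappa_{\min}$, and assertions (c) and (d) hold as stated.*

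*Proof.* For (a), $\psi\ge ca$, so $\eta\le Cp^{\delta_1}n^{-1/2}$. For (b), $\psi\ge c\kappa_{\min}b\to\infty$, so $\eta\le C\kappa_{\min}^{-1}p^{(\delta_1+\delta_2)/2}n^{-1/2}$, and $\kappa_{\min}^{-1}\le\kappa_{\min}^{-2}\kappa_{\max}$. The hypothesis of (c) is never met, because $\kappa_{\min}\le1\le a$ by (2.3). Assertion (d) follows from Theorem 1(ii) and $1+x\le2(1+x^2)$. ∎

**Remark 1.** The two conditions in Corollary 1 are not stated in GT, but Examples 1 and 2 show that (a) and (b) are false without them. The condition $\phi\ge c$ is the customary nondegeneracy of the factor auto-covariances; compare Lam et al. (2011) and Condition 7 of Zhao and Chen (2026). If the law of $f_t$ does not depend on $p$ and $\kappa_{\max}=0$, it is exactly the rank condition in Assumption 3 of GT. The condition $\kappa_*\ge c\kappa_{\min}$ says that the factors are correlated with the large noise components, and not only with the bounded ones.

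**Remark 2.** If $\phi\ge c$, the rate in (a) holds for every value of $\kappa_{\max}$. If also $p^{\delta_1}n^{-1/2}\to0$, part (iii) gives the second step the rate $p^{\delta_2}n^{-1/2}$. In particular, the requirement $p^{2\delta_2-\delta_1}n^{-1/2}\to0$ in Remark 3 of GT is unnecessary.

**Remark 3.** The two descriptions of $B_2^*$ in GT do not agree in general. Inequality (A.6) below gives $\rho(B_2^*,A_{21\perp})\le Cp^{\delta_2-1}$. Thus parts (ii) and (iii) hold for the target $A_{21\perp}$ with the extra term $O(p^{\delta_2-1})$, which is absorbed whenever $n=O(p^2)$. Example 4 shows that this term cannot be dropped in general.

### 3.3 Rates Under Sub-Exponential Noise

Theorem 3 of GT claims faster rates under the tail condition
$$P(|h'\varepsilon_t|>x)\le2e^{-cx}\qquad\text{for all }\|h\|=1\text{ and }x>0. \tag{3.1}$$
Example 3 shows that the estimator can be inconsistent under the hypotheses of that theorem. The faster rates do hold under a stronger condition on the serial dependence.

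**Theorem 2.** *Let $\delta=\min(\delta_1,\delta_2)$. Suppose Assumptions 1–4 and (3.1) hold, the $\varepsilon_t$ are independent over time, and $p^{\delta}(\log p)^2(\log n)^4=O(n)$. Then Theorem 1 holds with $n^{-1/2}$ replaced throughout by $p^{-\delta/2}n^{-1/2}$.*

**Remark 4.** For $\phi\ge c$, the first-step rate becomes $p^{\delta_1/2}n^{-1/2}$ if $\delta_1\le\delta_2$, and $p^{\delta_1-\delta_2/2}n^{-1/2}$ otherwise. For $\delta_1>\delta_2$ and $\kappa_*\ge c\kappa_{\min}$ with $\kappa_{\min}b/a\to\infty$, it becomes $\kappa_{\min}^{-1}p^{\delta_1/2}n^{-1/2}$. These rates and part (ii) imply the corresponding bounds in Theorem 3 of GT. The remaining regimes of that theorem are empty by (2.3).

## 4 Counterexamples

In Examples 1–3 we take $r=K=k_0=1$, $n=p$ and $L=\mathrm{diag}(a,b,1,\dots,1)$, so that $A_1$ is the first coordinate vector. Each example satisfies Assumptions 1–7 of GT. Since $\widehat A_1$ is the leading left singular vector of $\widehat\Sigma_y(1)$,
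$$|A_1'\widehat A_1|\le\frac{\|A_1'\widehat\Sigma_y(1)\|}{\|\widehat\Sigma_y(1)\|}=\frac{O_p(a^2\phi+a)}{\|\widehat\Sigma_y(1)\|}. \tag{4.1}$$
Indeed, the first row of $\Sigma_y(1)$ has norm at most $a^2\phi+a$ in these examples, and its sampling error is $O_p(a)$ by Lemma 2. Recall that $D(\widehat A_1,A_1)^2=1-(A_1'\widehat A_1)^2$.

In Examples 1 and 2, $\delta_2=0$ and the $\varepsilon_t$ are i.i.d. standard normal vectors. The $(2,2)$ entry of $p^{-1/2}\widehat\Sigma_y(1)$ is then asymptotically $N(0,1)$, so $\|\widehat\Sigma_y(1)\|^{-1}=O_p(p^{-1/2})$.

**Example 1.** Let $\delta_1=1/4$. Let $f_t$ be a Gaussian MA(1) process, independent of the noise, with lag-one autocorrelation $\phi=1/p$. Assertion (a) claims $D(\widehat A_1,A_1)=O_p(p^{-1/4})$. But (4.1) gives $|A_1'\widehat A_1|=O_p(p^{-1/8})$, so $D(\widehat A_1,A_1)\to1$ in probability.

**Example 2.** Let $\delta_1=2/3$ and $f_t=(\varepsilon_{2,t-1}+\varepsilon_{2,t-2})/\sqrt2$. Then $\phi=1/2$, $\kappa_{\min}=\kappa_{\max}=2^{-1/2}$ and $\kappa_*=0$. The second growth condition and the hypotheses of (b) hold, and (b) claims $D(\widehat A_1,A_1)=O_p(p^{-1/6})$. But (4.1) gives $|A_1'\widehat A_1|=O_p(p^{-1/6})$, so again $D(\widehat A_1,A_1)\to1$ in probability.

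**Example 3.** Let $\delta_1=\delta_2=3/4$. Let $f_t$ be a Gaussian MA(1) process with $\phi=1/2$, independent of the noise. Theorem 3(i) of GT claims $D(\widehat A_1,A_1)=O_p(p^{-1/8})$.

To construct the noise, put $\ell=\lfloor n^{1/3}\rfloor$ and mark each integer time with probability $1/n$. Let $g_t,g_t^*\sim N(0,I_{p-1})$, and let $\omega_t$ be uniform on $(0,2\pi)$. All these variables and marks are independent. Let $u=u(t)$ be the latest marked time in $(t-\ell,t]$, or $u=t$ if there is none, and set
$$\varepsilon_t=g_u\cos\{(t-u)\omega_u\}+g_u^*\sin\{(t-u)\omega_u\}.$$
This process is strictly stationary with $N(0,I_{p-1})$ marginals, so (3.1) holds. It is white because $E\cos(j\omega_u)=0$ for integers $j\ne0$.

Unless $(i-\ell,i]$ contains a mark, the noise after time $i$ coincides with a function of variables indexed after $i$. Hence $\alpha_p(k)\le2\ell/n$ for $k\ge2$, and $\alpha_p(k)=0$ for $k>\ell$. Since $\ell(2\ell/n)^{1/2}\le\sqrt2$, Assumption 1 holds with $\gamma=4$.

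With probability tending to $e^{-1}$, exactly one time $u$ in $[2-\ell,n]$ is marked, and $1\le u\le n-\ell$. Condition on this event. Let $g$ be $g_u$ without its first coordinate, and put $h=(0,0,g')'/\|g\|$. For $0\le j<\ell$ we have $h'y_{u+j}=\|g\|\cos(j\omega_u)+\xi\sin(j\omega_u)$ with $\xi\sim N(0,1)$. The other $h'y_t$ are i.i.d. $N(0,1)$. Therefore
$$h'\widehat\Sigma_y(1)h=\frac{\|g\|^2}{n-1}\sum_{j=1}^{\ell-1}\cos(j\omega_u)\cos\{(j-1)\omega_u\}+O_p(\ell n^{-1/2})=\frac\ell2\cos\omega_u+o_p(\ell).$$
So $\|\widehat\Sigma_y(1)\|^{-1}=O_p(p^{-1/3})$ on this event, and (4.1) gives $|A_1'\widehat A_1|=O_p(p^{-1/12})$ there. The estimator is inconsistent.

**Example 4.** Let $r=K=1$, and let $e_j$ denote the coordinate vectors. Take $L_2=[be_1,e_2,\dots,e_{p-1}]$ and $L_1=a(e_1+e_2+e_p)/\sqrt3$, with the factor of Example 3 and independent i.i.d. normal noise. Then $e_2'Se_1=-b^2/3$, while $\sigma_1(S)\le b^4$ and $\sigma_2(S)\le1$. The leading unit eigenvector $w$ of $S$ thus satisfies $|e_2'w|\ge(b^2/3-1)/b^4$. As $A_{21}=e_1$, the two targets in Remark 3 are at $\rho$-distance of exact order $b^{-2}=p^{\delta_2-1}$. By Theorem 1, assertion (d) fails for the target $A_{21\perp}$ when $n$ grows faster than every power of $p$.

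## 5 Discussion and Concluding Remarks

Both steps of the procedure of GT are singular value decompositions of matrices close to rank $r$ or rank $K$. The angle between $\mathcal M(A_1)$ and $\mathcal M(A_{21})$ prevents cancellation in either matrix. The first step has error of order $\Delta/a^2$ when $\phi\ge c$, where $\Delta$ is the sampling error of the auto-covariances. In the directions that matter for the second step, this error is multiplied by $a^2$, which is why the factor strength disappears.

Apart from the bound on $\Delta$, the proof is deterministic. Any better bound on $\Delta$ therefore improves all the rates at once, as Theorem 2 illustrates. We have not revisited the fixed-$p$ theory, factor recovery, or the white noise tests of GT (their Theorems 1, 4 and 5).

## Appendix: Proofs

### A.1 Two Lemmas

**Lemma 1.** *Let $X$ and $\widehat X=X+E$ have $p$ rows, and let $1\le m<p$. Let $B$ contain orthonormal eigenvectors for the $p-m$ smallest eigenvalues of $XX'$, and let $\widehat U$ contain those for the $m$ largest eigenvalues of $\widehat X\widehat X'$. Put $s=\sigma_{m+1}(X)$ and $\hat s=\sigma_m(\widehat X)$. Then*
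$$(\hat s^2-s^2)\,\|B'\widehat U\|\le\hat s\,\|B'E\|+s\,\|E\|.$$

*Proof.* We may assume $\hat s>0$. Write $B'XX'=\Lambda^2B'$ and $\widehat X\widehat X'\widehat U=\widehat U\widehat\Lambda^2$ with $\Lambda,\widehat\Lambda$ diagonal. Multiply the identity $\widehat X\widehat X'=XX'+E\widehat X'+XE'$ by $B'$ on the left and $\widehat U\widehat\Lambda^{-2}$ on the right:
$$B'\widehat U=\Lambda^2(B'\widehat U)\widehat\Lambda^{-2}+(B'E)(\widehat X'\widehat U\widehat\Lambda^{-2})+(B'X)E'\widehat U\widehat\Lambda^{-2}.$$
Take norms, using $\|\Lambda\|=\|B'X\|=s$ and $\|\widehat\Lambda^{-1}\|=\|\widehat X'\widehat U\widehat\Lambda^{-2}\|=1/\hat s$. ∎

Let $E_k=(n-k)^{-1}\sum_{t=k+1}^nz_tz_{t-k}'-\mathrm{Cov}(z_t,z_{t-k})$, and put
$$\Delta=\max_{0\le k\le k_0}\|\widehat\Sigma_y(k)-\Sigma_y(k)\|=\max_{0\le k\le k_0}\|LE_kL'\|.$$

**Lemma 2.** *Under Assumptions 1–3, for nonrandom $T_1,T_2$ and $0\le k\le k_0$,*
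$$E\|T_1E_kT_2'\|_F^2\le Cn^{-1}\|T_1\|_F^2\|T_2\|_F^2.$$
*In particular, $\Delta=O_p(pn^{-1/2})$.*

*Proof.* We use the inequality of Davydov (1968): if the $\sigma$-fields of $\xi$ and $\zeta$ have strong mixing coefficient $\alpha$, then $|\mathrm{Cov}(\xi,\zeta)|\le C\alpha^{1-2/\gamma}\|\xi\|_{L_\gamma}\|\zeta\|_{L_\gamma}$.

An entry of $T_1E_kT_2'$ is the centered average of $\xi_t=(u'z_t)(w'z_{t-k})$, where $u'$ and $w'$ are rows of $T_1$ and $T_2$. Assumption 2 gives $\|\xi_t\|_{L_\gamma}\le C\|u\|\|w\|$. Hence
$$|\mathrm{Cov}(\xi_t,\xi_{t+j})|\le C\|u\|^2\|w\|^2\alpha_p(j-k)^{1-2/\gamma},$$
where $\alpha_p(i)$ is read as 1 for $i\le0$. By Assumption 1, the average has variance at most $Cn^{-1}\|u\|^2\|w\|^2$. Summing over the entries proves the inequality. Finally, $\|L\|_F^2\le C(a^2+b^2+p)\le Cp$. ∎

The same calculation shows that sample means of $y_t$ have squared norm $O_p(p/n)$. Also $\|\widehat\Sigma_y(k)\|=O_p(p)$. Centering, or dividing by $n$, thus changes $\widehat\Sigma_y(k)$ by $O_p(p/n)$, which affects neither theorem.

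### A.2 Proof of Theorem 1

Let $p$ be large. By Assumption 4, for all $u$ and $w$,
$$\|A_1u+A_{21}w\|^2\ge\|u\|^2+\|w\|^2-2(1-c)\|u\|\|w\|\ge c\,(\|u\|^2+\|w\|^2). \tag{A.1}$$

**The loading space.** Let $W=[\Sigma_y(1),\dots,\Sigma_y(k_0)]$, and let $\widehat W$ be its sample version, so that $\widehat M=\widehat W\widehat W'$. By (2.2), $W=L_1\Gamma$, where for a unit vector $h\in R^r$ the $k$-th block of $\Gamma'h$ is
$$L_1\Sigma_f(k)'h+A_{21}D_{21}V_{21}'\Sigma_{f\varepsilon}(k)'h+R\,\Sigma_{f\varepsilon}(k)'h.$$
By (A.1) and (2.3), this block has norm at least
$$c\{a\|\Sigma_f(k)'h\|+b\|V_{21}'\Sigma_{f\varepsilon}(k)'h\|\}-C.$$
Summing over $k$ gives $\sigma_r(\Gamma)\ge c\psi-C$. Hence, when $\psi\to\infty$,
$$\sigma_r(W)\ge ca\psi. \tag{A.2}$$

Since $B_1'W=0$, Lemma 1 applies with $m=r$ and $s=0$, giving $\sigma_r(\widehat W)\rho_1\le\|\widehat W-W\|$. Weyl's inequality and $\rho_1\le1$ then give $\sigma_r(W)\rho_1\le2\|\widehat W-W\|$. Thus
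$$\rho_1\le C\Delta/(a\psi). \tag{A.3}$$
Part (i) follows from Lemma 2 and (2.5).

**The projected PCA.** Let $Q=B_1B_1'$, $\widehat Q=\widehat B_1\widehat B_1'$, $G=\Sigma_yQ$ and $\widehat G=\widehat\Sigma_y\widehat Q$. Then $S=GG'$ and $\widehat S=\widehat G\widehat G'$. Since $L_1'Q=0$,
$$G=A_{21}D_{21}^2A_{21}'Q+RR'Q.$$
Minimizing (A.1) over $u$ gives $\|QA_{21}w\|\ge c\|w\|$. Therefore
$$\|G'h\|\ge cb^2\|A_{21}'h\|-C\qquad(\|h\|=1). \tag{A.4}$$
Take $h\in\mathcal M(A_{21})$ in (A.4), and note that the first term of $G$ has rank at most $K$. This yields
$$\sigma_K(G)\ge cb^2,\qquad \sigma_{K+1}(G)\le C. \tag{A.5}$$
Now take $h\in\mathcal M(B_2^*)$ in (A.4), for which $\|G'h\|\le\sigma_{K+1}(G)$. With (2.2) and (2.4), we obtain
$$\|A_{21}'B_2^*\|\le Cb^{-2},\qquad\text{and hence}\qquad\|B_2^{*\prime}\Sigma_y\|\le Ca^2. \tag{A.6}$$

Put $\tau=\Delta+a^2\rho_1$. The error $E=\widehat G-G=(\widehat\Sigma_y-\Sigma_y)\widehat Q+\Sigma_y(\widehat Q-Q)$ satisfies
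$$\|B_2^{*\prime}E\|\le C\tau,\qquad\|E\|\le C(\tau+b^2\rho_1).$$
Choose a constant $c_0>0$ so small that $\rho_1\le c_0$ and $\tau\le c_0b^2$ imply $\|E\|\le\sigma_K(G)/2$. Under these two conditions, (A.5) and Weyl's inequality give $\sigma_K(\widehat G)\ge cb^2\ge2\sigma_{K+1}(G)$. Lemma 1 with $m=K$ yields
$$\rho_2\le C\Big(\frac{\tau}{b^2}+\frac{\tau+b^2\rho_1}{b^4}\Big)\le\frac{C\tau}{b^2},$$
where we used $\rho_1\le\tau$. If $\tau>c_0b^2$, the same conclusion follows from $\rho_2\le1$. Thus
$$\rho_2\le C(\Delta+a^2\rho_1)/b^2\qquad\text{whenever }\rho_1\le c_0. \tag{A.7}$$

If $\rho_1>c_0$, then $\rho_2\le\rho_1/c_0$. So in all cases
$$\rho_2\le C\{\Delta/b^2+(1+a^2/b^2)\rho_1\}.$$
By (2.5), $D(\widehat B_2^*,B_2^*)\le Cp^{-1/2}\rho_2$ and $p^{-1/2}\rho_1\le D(\widehat B_1,B_1)$. Both forms of part (ii) now follow from Lemma 2.

Under the conditions of part (iii), $P(\rho_1\le c_0)\to1$, and (A.3) gives $a^2\rho_1\le C\Delta$. Then (A.7) gives $\rho_2=O_p(\Delta/b^2)=O_p(p^{\delta_2}n^{-1/2})$. ∎

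### A.3 Proof of Theorem 2

Randomness entered Section A.2 only through $\Delta$, so it suffices to show that $\Delta=O_p(p^{1-\delta/2}n^{-1/2})$. Write $L=J+[0,R]$, where $\|J\|_F\le Cp^{(1-\delta)/2}$. By Lemma 2, the terms of $LE_kL'$ that involve $J$ have the required order. The remaining term has norm at most $Cn^{-1}\|\sum_tZ_t\|$, where $Z_t=\varepsilon_t\varepsilon_{t-k}'-E(\varepsilon_t\varepsilon_{t-k}')$.

Within each residue class of $t$ modulo $k+1$, the $Z_t$ are independent. For independent centered square matrices of dimension at most $p$, Theorem I of Tropp (2016) gives
$$\Big(E\Big\|\sum_tZ_t\Big\|^2\Big)^{1/2}\le C\{(\nu\log p)^{1/2}+\mu\log p\},$$
where $\nu=\max\{\|\sum_tEZ_tZ_t'\|,\|\sum_tEZ_t'Z_t\|\}$ and $\mu^2=E\max_t\|Z_t\|^2$.

By (3.1), $\|h'\varepsilon_t\|_{L_q}\le Cq$ for unit $h$ and $q\ge2$. Minkowski's inequality then bounds the $L_q$ norm of $\|\varepsilon_t\|^2$ by $Cpq^2$. Hence $E\{(h'\varepsilon_t)^2\|\varepsilon_{t'}\|^2\}\le Cp$ for all $t,t'$, so $\nu\le Cnp$. Taking $q=\log n$ gives $\mu\le Cn^{1/q}pq^2\le Cp(\log n)^2$. The remaining term is therefore
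$$O_p\{(p\log p/n)^{1/2}+p\log p\,(\log n)^2/n\}.$$
This is $O_p(p^{1-\delta/2}n^{-1/2})$, by $\delta<1$ and the growth condition. ∎
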